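\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{\LARGE \bf Unbiased Extremum Seeking for Unknown PDEs\\ and Unbounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbiased extremum seeking (ES) reaches the optimum of an unknown map exponentially, even through a delay or a diffusion partial differential equation (PDE). The available designs either use a model of the actuator or use a bound on the delay and slow down as that bound grows. We give a design that needs no such model or bound and converges globally at an assigned rate. It uses only the output of a multivariable map, which need not be convex. The delays may differ between channels, jump, and grow linearly in time with a small slope. For pure delays, every rate can be assigned. For diffusion PDEs of unknown lengths at most $L$ in cascade with such delays, every rate below $\pi^2/(4L^2)$ can be assigned, for any number of inputs. We prove that no deterministic controller exceeds this threshold, even with one input and a known PDE and map, and that a restriction on the slope of the delay is necessary. The design takes Newton steps on geometrically growing time intervals, with a perturbation shaped to suppress all diffusion modes at once.
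\end{abstract}

\section{Introduction}
Extremum seeking (ES) tunes a system online by perturbing its input and observing a performance index \cite{scheinker}. In networked and thermal applications, the perturbation reaches the index only after transport or diffusion, both of which are described by partial differential equations (PDEs). These dynamics are often no better known than the index itself. Network latency varies with the load, and thermal time constants depend on the material and the geometry.

Predictor and backstepping designs compensate known PDE dynamics and bring the input to a neighborhood of the optimum \cite{okt,feiling,book}. Prescribed-time designs also rely on a model of the actuator \cite{chirp}. Yilmaz, Diagne, and Krstic removed the residual error by means of a decaying perturbation, first without actuator dynamics \cite{ydk0} and then with a delay or a diffusion PDE \cite{ydk}. The two theorems of \cite{ydk}, which are our starting point, are local. They concern a scalar quadratic map and require a high probing frequency and a gain larger than $\lambda/H$, where $\lambda$ is the desired rate and $H$ is the unknown Hessian. The delay is constant and known. In the diffusion case, the length $L$ is known, the input of the map is measured, and $\lambda<\pi^2/(4L^2)$.

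Later work has relaxed some of these requirements. Jbara, Fridman, and Yang treat multivariable quadratic maps with a known delay and a small uncertainty \cite{jfy1}. Their discrete-time result \cite{jfy2} is the closest to ours. It gives semiglobal unbiased convergence for quadratic maps under an unknown time-varying delay with a known bound, at a rate that deteriorates as the bound increases. Li, Zhu, and Su \cite{lzs} allow nonquadratic maps and a small delay uncertainty and prove practical stability. Guay and Dochain \cite{gd} dispense with the coefficients of a diffusion PDE whose cost is sensed on the actuated boundary and prove local practical stability.

This paper obtains the entire range of rates of \cite{ydk} without knowing the delay or the PDE. A single controller gives global convergence for multivariable, possibly nonconvex maps, with no tuning condition on the Hessian and no measurement of the input of the map. Compared with \cite{jfy2}, the delay need not be bounded, and its size affects the constant in the estimate but not the rate. We also show that the threshold $\pi^2/(4L^2)$, a sufficient condition in \cite{ydk}, is a limit for all deterministic controllers once the delay is unknown. Our controller is of sampled-data type, and we make no claim about the sinusoidal law of \cite{ydk} in this setting.

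Several ingredients are borrowed. Sampling after a waiting time is the approach of \cite{teel,khong}, and reading the late part of a plateau to tolerate delay uncertainty appears in \cite{lzs}. A schedule that outgrows an unknown delay bound is used for stabilization in \cite{zhou}. The local analysis of the finite-difference Newton method is classical \cite{dennis}. Our perturbation draws on input shaping \cite{singer}, ensemble control by polynomial approximation \cite{helmke}, and Chebyshev acceleration \cite{golub}. The lower bounds use adversary arguments in the spirit of \cite{ny}. What is new is the balance between the ingredients. Superlinear convergence pays for waiting times proportional to $t$, and shaping suppresses the transients at an arbitrarily small cost in the rate.

Section \ref{sec:prob} describes the plants. Section \ref{sec:main} contains the design and the main theorem. Sections \ref{sec:delay} and \ref{sec:diff} apply it to delays and to diffusion and prove the lower bounds. Section \ref{sec:conc} concludes.

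\textit{Notation:} The Euclidean and induced norms are written $|\cdot|$, and the spatial $L_2$ norm is $\|\cdot\|$. The coordinate vectors of $\mathbb R^n$ are $e_1,\dots,e_n$, and $t^+=\max\{t,0\}$. By a \emph{causal controller} we mean any deterministic rule that determines a locally absolutely continuous command $\Theta$ on $[0,t]$, with $\Theta(0)$ given, from the output $y$ on $[0,t]$.

\section{Problem Statement}\label{sec:prob}
The goal is to minimize an unknown map $Q:\mathbb R^n\to\mathbb R$.

\begin{assumption}\label{as:map}
The map $Q$ is $C^2$ with a locally Lipschitz Hessian, and $Q(\theta)\to\infty$ as $|\theta|\to\infty$. It has exactly one critical point $\theta^*$, and $H=\nabla^2Q(\theta^*)$ is positive definite.
\end{assumption}

Thus $y^*=Q(\theta^*)$ is the minimum. The controller chooses $\Theta(t)\in\mathbb R^n$ and measures only $y(t)$, where
\begin{align}
v(t)&=b+\Gamma\Theta(t)-\int_0^{t^+}\!\!K(t-s)\dot\Theta(s)\,ds+z(t),\label{eq:v}\\
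\theta_i(t)&=v_i(t-D_i(t)),\qquad i=1,\dots,n,\label{eq:theta}\\
y(t)&=Q\big(\theta(t-D_0(t))\big)+\nu(t).\label{eq:y}
\end{align}
We set $\Theta(t)=\Theta(0)$ for $t<0$. The linear actuator \eqref{eq:v} has step response $\Gamma-K(t)$ and offset $b$. The signal $z$ contains its initial history and free response, and $\nu$ is a measurement error. All of $b,\Gamma,K,z,\nu,D_0,\dots,D_n$ are unknown.

For given $\sigma>0$ and $\kappa\ge0$, define
\begin{equation}
\Omega=\{s\in\mathbb C:\ \mathrm{Re}\,s\ge\sigma,\ |\mathrm{Im}\,s|\le\kappa\,\mathrm{Re}\,s\}.
\end{equation}

\begin{assumption}\label{as:act}
The matrix $\Gamma$ is invertible, and $K:[0,\infty)\to\mathbb R^{n\times n}$ is bounded and measurable. There are $t_K\ge0$ and a finite complex matrix-valued measure $P$ on $\Omega$ such that
\begin{equation}
K(t)=\int_\Omega e^{-s(t-t_K)}\,dP(s),\qquad t\ge t_K.\label{eq:K}
\end{equation}
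\end{assumption}

Pure delays correspond to $K=0$, and distributed delays to compactly supported $K$. Both satisfy \eqref{eq:K} for every $\sigma$. Section \ref{sec:diff} verifies the assumption for diffusion, with $\kappa=0$. The optimal command is $\Theta^*=\Gamma^{-1}(\theta^*-b)$.

Given $\lambda\in(0,\sigma)$, we seek a controller that uses only the numbers $n,\kappa,\lambda,\sigma$ and makes $\theta(t)-\theta^*$ decay at the rate $\lambda$.

\section{Unbiased ES with Unknown Actuator}\label{sec:main}

\subsection{Perturbation signal}
Since the modes of the actuator are unknown, we move between set points with a pulse that excites all of them weakly.

\begin{lemma}\label{lem:pulse}
For every $\Lambda>0$ there is a real $f\in C_c^\infty(0,1)$ with $\int_0^1f=1$ such that
\begin{equation}
\hat f(s)=\int_0^1e^{-s(1-\tau)}f(\tau)\,d\tau
\end{equation}
satisfies $|\hat f(s)|\le e^{-\Lambda}$ for all $s\in\Omega$.
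\end{lemma}

Appendix A proves the lemma and gives $f$ explicitly for $\kappa=0$. We apply it with
\begin{equation}
N=\frac{(n+1)(n+2)}2,\quad \mu=\frac{\lambda+\sigma}2,\quad \Lambda=32N\mu,\label{eq:par1}
\end{equation}
and write $B=\int_0^1|f|\ge1$. Let $f_m$ be the $m$-fold convolution of $f$, which is supported in $(0,m)$, and let $S_m(t)=\int_0^tf_m$. Then $S_m$ is a smooth transition from $0$ to $1$ of duration $m$, and
\begin{equation}
|S_m(t)|\le B^m,\qquad |\dot S_m(t)|\le B^m\max|f|.\label{eq:peak}
\end{equation}
The transient it leaves in the actuator is $E_m(t)=\int_0^tK(t-\tau)f_m(\tau)d\tau$. For $t\ge m+t_K$, Fubini's theorem and \eqref{eq:K} give $E_m(t)=\int_\Omega e^{-s(t-m-t_K)}\hat f(s)^m dP(s)$. Hence
\begin{equation}
|E_m(t)|\le |P|(\Omega)\,e^{-\Lambda m}e^{-\sigma(t-m-t_K)},\quad t\ge m+t_K.\label{eq:E}
\end{equation}

For $\beta\in(0,1/6]$, put
\begin{equation}
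\eta=2\beta+\frac{\beta\ln B}{4N\mu},\quad \delta=\frac{\beta}{32N},\quad \lambda_1=\frac{\mu(1-\eta)}{1+\beta}.\label{eq:par2}
\end{equation}
We fix $\beta$ so small that
\begin{equation}
(1+3\beta)\mu<\sigma,\qquad (1-\delta)^2\lambda_1\ge\lambda.\label{eq:cond}
\end{equation}
This is possible because $\lambda<\mu<\sigma$ and $B$ does not depend on $\beta$. Time is divided into \emph{epochs} $[t_k,t_{k+1}]$, $k\ge0$, where
\begin{equation}
t_k=T\big((1+\beta)^k-1\big),\qquad T=\frac{\max\{4N,1/\mu\}}{\beta}.\label{eq:tk}
\end{equation}
Epoch $k$ has length $\tau_k=\beta(t_k+T)\ge1/\mu$. It consists of $N$ \emph{slots} of length $\ell_k=\tau_k/N\ge4$, and slot $i$ begins at $s_{k,i}=t_k+(i-1)\ell_k$.

\subsection{Excitation and gradient/Hessian estimates}
Let $\xi_1,\dots,\xi_N$ list the vectors $0$, $\pm e_p$, and $e_p+e_q$ with $p<q$. Fix an amplitude $a\in(0,1]$. At time $t_k$ the controller holds an estimate $\hat\Theta_k$ and a radius $r_k\in(0,1/2]$. The set points and their increments are
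\begin{equation}
U_{k,i}=\hat\Theta_k+ar_k\xi_i,\qquad \Delta_{k,i}=U_{k,i}-U_{k,i-1},
\end{equation}
where $U_{0,0}=\Theta(0)$ and $U_{k,0}=U_{k-1,N}$. The command in slot $i$ is
\begin{align}
\Theta(t)&=U_{k,i-1}+S_{m_k}(t-s_{k,i})\Delta_{k,i},\label{eq:command}\\
m_k&=\left\lceil\frac{\beta\ln(1/r_k)}{4N\mu}\right\rceil.
\end{align}
This choice of $m_k$ gives
\begin{equation}
e^{-\Lambda m_k}\le r_k^{8\beta},\qquad B^{m_k}\le B\,r_k^{2\beta-\eta}.\label{eq:mk}
\end{equation}
The output is sampled at the end of each slot, $Y(\xi_i)=y(s_{k,i}+\ell_k)$. These samples define a vector $G_k$ and a symmetric matrix $\hat H_k$ by
\begin{align}
(G_k)_p&=\frac{Y(e_p)-Y(-e_p)}{2ar_k},\label{eq:G}\\
(\hat H_k)_{pp}&=\frac{Y(e_p)-2Y(0)+Y(-e_p)}{a^2r_k^2},\\
(\hat H_k)_{pq}&=\frac{Y(e_p+e_q)-Y(e_p)-Y(e_q)+Y(0)}{a^2r_k^2}\label{eq:H}
\end{align}
for $p\ne q$.

\subsection{Parameter estimator design}
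Consecutive epochs are grouped into \emph{runs} $j=1,2,\dots$. Run $j$ starts at an epoch $k(j)$ with the radius
\begin{equation}
r_{k(j)}=R_j=\tfrac12j^{-1/4}.
\end{equation}
Initially $k(1)=0$ and $\hat\Theta_0=\Theta(0)$. At the end of an epoch $k$ of run $j$, the controller tests whether
\begin{equation}
\hat H_k\succ0\quad\text{and}\quad|\hat H_k^{-1}G_k|\le ar_k.\label{eq:test}
\end{equation}
If so, the run continues with
\begin{align}
\hat\Theta_{k+1}&=\hat\Theta_k-\hat H_k^{-1}G_k,\label{eq:newton}\\
r_{k+1}&=r_k\max\{r_k^{2\beta},e^{-\mu\tau_k}\}.\label{eq:radius}
\end{align}
If not, run $j+1$ starts at epoch $k+1$. When $j+1$ is a power of two, it starts from $\hat\Theta_{k+1}=\Theta(0)$. Otherwise it starts from
\begin{equation}
\hat\Theta_{k+1}=\hat\Theta_{k(j)}-aR_j^2\,\frac{G_{k(j)}}{|G_{k(j)}|},\label{eq:restart}
\end{equation}
with the quotient taken as zero if $G_{k(j)}=0$. The starting points of the runs thus follow a normalized gradient descent. The returns to $\Theta(0)$ erase the effect of early samples, which a long delay can make meaningless.

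Since $R_{j+1}\ge R_j/2$ and $\mu\tau_k\ge1$, in all cases
\begin{equation}
r_{k+1}\ge e^{-\mu\tau_k}r_k,\qquad r_{k+1}\ge\tfrac12r_k^{1+2\beta}.\label{eq:rlow}
\end{equation}
In particular, $r_k\ge\frac12e^{-\mu t_k}$. Using $T\ge1/\mu$, we get
\begin{equation}
m_k\le1+\frac{\beta(t_k+T)}{4N}=1+\frac{\ell_k}4\le\frac{\ell_k}2.\label{eq:fit}
\end{equation}
Every transition therefore ends in the first half of its slot. The closed loop is defined for all $t\ge0$, and $\Theta$ is $C^\infty$.

\subsection{Stability analysis}
Our main result is the following.

\begin{theorem}\label{th:main}
Fix $n\ge1$, $\kappa\ge0$, and $0<\lambda<\sigma$. Choose the parameters by \eqref{eq:par1} and \eqref{eq:par2}--\eqref{eq:tk}, so that they depend only on these four numbers. Let Assumptions \ref{as:map} and \ref{as:act} hold. For every $M>0$ there is a constant $C$, independent of $a\in(0,1]$, with the following property. If
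\begin{align}
&|\Theta(0)-\Theta^*|\le Ma,\qquad |z(t)|\le Mae^{-\sigma t^+},\label{eq:data1}\\
&|\nu(t)|\le Ma^2e^{-2\sigma t^+},\qquad 0\le D_i(t)\le M+\delta t^+\label{eq:data2}
\end{align}
for all $t$ and $i=0,\dots,n$, then the closed loop satisfies, for all $t\ge0$,
\begin{align}
|\theta(t)-\theta^*|+|\Theta(t)-\Theta^*|+|\dot\Theta(t)|&\le Cae^{-\lambda t},\label{eq:res1}\\
|y(t)-y^*|&\le Ca^2e^{-2\lambda t}.\label{eq:res2}
\end{align}
\end{theorem}

The controller does not use $M$. For a fixed $a$, the theorem therefore gives global convergence, uniformly on bounded sets of data. For a fixed $M$, it shows that errors of the order of the amplitude $a$ remain of that order. No regularity of the delays is required, and every locally bounded delay with $D_i(t)=o(t)$ is allowed.

\begin{proof}
The proof has seven steps. The positive constants $c,C$ may change from line to line. They, and all thresholds chosen below, depend only on the design parameters, $Q$, $\Gamma$, $K$, $M$, and the radius $\rho$ of a ball when one is specified.

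\textbf{Step 1: State transformation and a priori bounds.} Define
\begin{equation}
\zeta_k=\frac{\hat\Theta_k-\Theta^*}a,\qquad F_a(\zeta)=\frac{Q(\theta^*+a\Gamma\zeta)-y^*}{a^2},
\end{equation}
and write $F=F_a\ge0$ and $g_k=G_k/a$. The matrix $A=\nabla^2F(0)=\Gamma^\top H\Gamma$ is positive definite. We have $\nabla F(\zeta)=\nabla F_1(a\zeta)/a$ and $\nabla^2F(\zeta)=\nabla^2F_1(a\zeta)$. Hence, on each ball and uniformly in $a$, the Hessian $\nabla^2F$ is bounded and Lipschitz, and
\begin{equation}
c|\zeta|\le|\nabla F(\zeta)|\le C|\zeta|.\label{eq:grad}
\end{equation}

Moreover, $F(\zeta)\to\infty$ as $|\zeta|\to\infty$, uniformly in $a$. To see this, note that $F_1(\zeta)\ge c\min\{|\zeta|^2,1\}$, and let $|\zeta|\ge1$. If $a\le|\zeta|^{-1/2}$, then $F(\zeta)\ge c|\zeta|$. Otherwise $F(\zeta)\ge F_1(a\zeta)$ and $|a\zeta|\ge|\zeta|^{1/2}$.

Within a run, \eqref{eq:test}--\eqref{eq:radius} and $e^{-1}\le2^{-2\beta}$ give
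\begin{equation}
r_{k+1}\le2^{-2\beta}r_k,\qquad|\zeta_{k+1}-\zeta_k|\le r_k.\label{eq:inrun}
\end{equation}
Together with \eqref{eq:restart}, this shows that in run $j$
\begin{equation}
|\zeta_k-\zeta_0|\le\sum_{i<j}R_i^2+CR_j\le C\sqrt j.\label{eq:range}
\end{equation}
If epoch $k$ is not the first of its run, then $|\Delta_{k,i}|\le Car_{k-1}$. By \eqref{eq:rlow} and $1/(1+2\beta)\ge1-2\beta$,
\begin{equation}
|\Delta_{k,i}|\le Car_k^{1-2\beta}.\label{eq:jump1}
\end{equation}
If $k=k(j)$, then \eqref{eq:range} gives $|\Delta_{k,i}|\le Ca\sqrt j\le CajR_j$, and $j\le k+1$. Thus, in every epoch,
\begin{equation}
|\Delta_{k,i}|\le Ca(k+1)r_k^{1-2\beta}.\label{eq:jump2}
\end{equation}
These bounds hold whatever the measurements are.

\textbf{Step 2: Settling of the actuator.} Choose $k_0$ with $\ell_{k_0}\ge8(2M+t_K)$, and let $k\ge k_0$. The sampling time $t=s_{k,i}+\ell_k$ satisfies $t\le2(t_k+T)=2N\ell_k/\beta$. Up to this time, each delay is at most $M+\ell_k/16$. By \eqref{eq:theta} and \eqref{eq:y}, each component of $v$ enters $y(t)$ at some time
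\begin{equation}
t'\in\big[s_{k,i}+\tfrac34\ell_k+t_K,\ s_{k,i}+\ell_k\big].
\end{equation}
At every such time, $\Theta(t')=U_{k,i}$ by \eqref{eq:fit}, and
\begin{equation}
v(t')-b-\Gamma U_{k,i}=z(t')-\sum E_{m_l}(t'-s_{l,i'})\Delta_{l,i'},\label{eq:sum}
\end{equation}
where the sum runs over the current and all earlier slots $(l,i')$.

The number $t'-s_{l,i'}-m_l-t_K$ is at least $\ell_k/4$ for $l=k$, and at least $\ell_k/4+t_k-t_{l+1}$ for $l<k$. By \eqref{eq:E}, \eqref{eq:mk}, and \eqref{eq:jump2}, the norm of the sum is at most
\begin{equation*}
Ca(k+1)e^{-\sigma\ell_k/4}\Big(r_k^{1+6\beta}+\sum_{l<k}r_l^{1+6\beta}e^{-\sigma(t_k-t_{l+1})}\Big).
\end{equation*}
The factor $(k+1)e^{-\sigma\ell_k/4}$ is bounded. Since $(1+2\beta)(1+3\beta)\le1+6\beta$, the two inequalities in \eqref{eq:rlow} give
\begin{equation*}
r_l^{1+6\beta}\le Cr_{l+1}^{1+3\beta}\le Cr_k^{1+3\beta}e^{(1+3\beta)\mu(t_k-t_{l+1})}.
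\end{equation*}
The remaining sum of exponentials is bounded by a geometric series, because $(1+3\beta)\mu<\sigma$ and $\tau_l\ge1/\mu$. Also $e^{-\sigma t_k}\le(2r_k)^{\sigma/\mu}\le Cr_k^{1+3\beta}$, which bounds $z$ and $\nu$. Hence \eqref{eq:sum} has norm at most $Car_k^{1+3\beta}$. Applying this to each component at its own time $t'$, we obtain
\begin{equation}
\frac{Y(\xi_i)-y^*}{a^2}=F(\zeta_k+r_k\xi_i+d)+d',\label{eq:sample}
\end{equation}
where $|d|\le Cr_k^{1+3\beta}$ and $|d'|\le Cr_k^{2+3\beta}$.

\textbf{Step 3: Accuracy of the estimates.} Let $k\ge k_0$ and $|\zeta_k|\le\rho$. By \eqref{eq:grad}, the right side of \eqref{eq:sample} differs from $F(\zeta_k+r_k\xi_i)$ by at most $Cr_k^{1+3\beta}(|\zeta_k|+r_k)$. Since $\nabla^2F$ is Lipschitz, the difference quotients \eqref{eq:G}--\eqref{eq:H} of $F$ have truncation errors at most $Cr_k^2$ for the gradient and $Cr_k$ for the Hessian. As $3\beta\le1$, it follows that
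\begin{multline}
|g_k-\nabla F(\zeta_k)|+r_k|\hat H_k-\nabla^2F(\zeta_k)|\\
\le Cr_k^{3\beta}(|\zeta_k|+r_k).\label{eq:est}
\end{multline}

\textbf{Step 4: Capture.} We claim that for each $\rho\ge1$ there is $\bar r(\rho)>0$ with the following property. Suppose that $k\ge k_0$, $|\zeta_k|\le\rho$, and $r_k\le\bar r(\rho)$. If \eqref{eq:test} holds or $|\zeta_k|\le r_k/2$, then the current run never ends, and $|\zeta_l|\le r_l/2$ for all $l>k$.

If \eqref{eq:test} holds, then $|g_k|\le r_k|\hat H_k|$. By \eqref{eq:grad} and \eqref{eq:est},
\begin{equation*}
c|\zeta_k|\le Cr_k+Cr_k^{3\beta}|\zeta_k|.
\end{equation*}
For small $\bar r$, either hypothesis therefore implies $|\zeta_k|\le Cr_k$. Then \eqref{eq:est} yields
\begin{equation*}
|\hat H_k-A|\le Cr_k^{3\beta},\qquad|g_k-A\zeta_k|\le Cr_k^{1+3\beta}.
\end{equation*}
After decreasing $\bar r$, we have $\hat H_k\succeq A/2$ and
\begin{equation}
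|\zeta_k-\hat H_k^{-1}g_k|\le Cr_k^{1+3\beta}\le\tfrac12r_k^{1+2\beta}.\label{eq:contract}
\end{equation}
If $|\zeta_k|\le r_k/2$, this gives $|\hat H_k^{-1}g_k|\le r_k$. Thus \eqref{eq:test} holds under either hypothesis. By \eqref{eq:newton}, \eqref{eq:radius}, and \eqref{eq:contract}, we get $|\zeta_{k+1}|\le r_{k+1}/2$ and $r_{k+1}\le\bar r(\rho)$. The claim follows by induction.

\textbf{Step 5: Bound on the number of runs.} Let $\bar F$ be the supremum of $F_a(\zeta)$ over $|\zeta|\le M$ and $a\in(0,1]$. By Step 1, $\bar F$ is finite, and all the sets $\{F_a\le\bar F\}$ lie in one ball $|\zeta|\le\rho_0$ with $\rho_0\ge1$. Let $J>k_0$ be a large power of two with $R_J\le\bar r(\rho_0)$.

Consider a run $j\ge J$ that ends and whose starting point $\zeta=\zeta_{k(j)}$ satisfies $F(\zeta)\le\bar F$. Write $g=g_{k(j)}$. Since $k(j)\ge j-1\ge k_0$, Step 4 shows that $|\zeta|>R_j/2$. For large $J$, \eqref{eq:grad} and \eqref{eq:est} then give $|g-\nabla F(\zeta)|\le|\nabla F(\zeta)|/4$. Hence $g\ne0$ and
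\begin{equation*}
\nabla F(\zeta)^\top\frac g{|g|}\ge|\nabla F(\zeta)|-2|g-\nabla F(\zeta)|\ge cR_j.
\end{equation*}
The Taylor remainder of a step of length $R_j^2$ is at most $CR_j^4$. So, for large $J$,
\begin{equation}
F\big(\zeta-R_j^2g/|g|\big)\le F(\zeta)-cR_j^3,\label{eq:descent}
\end{equation}
with $c$ independent of $J$.

If run $J$ occurs, it starts from $\zeta_0$, where $F\le\bar F$. Suppose that runs $J,\dots,2J-2$ all end. None of $J+1,\dots,2J-1$ is a power of two, so \eqref{eq:descent} applies to these runs in turn. At the start of run $2J-1$, we would have
\begin{equation*}
F\le\bar F-c(J-1)(2J)^{-3/4}.
\end{equation*}
We fix $J$ so large that the right side is negative, which contradicts $F\ge0$. There are therefore fewer than $2J$ runs.

\textbf{Step 6: Decay of the radius.} By \eqref{eq:range} and Step 5, there is a constant $\rho_1\ge1$ with $|\zeta_k|\le\rho_1$ for all $k$. Choose an integer $p\ge k_0$ with $2^{-2\beta p}\le\bar r(\rho_1)$. By \eqref{eq:inrun} and Step 4, a run that passes the test in its $(p+1)$th epoch never ends. Every finite run thus has at most $p+1$ epochs. Consequently, each epoch $k\ge k_1=2J(p+1)$ belongs to the last run, is not its first epoch, and satisfies $|\zeta_k|\le r_k/2$.

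Put $u_k=\ln(1/r_k)/(t_k+T)$. For $k\ge k_1$, \eqref{eq:radius} reads
\begin{equation}
u_{k+1}=\frac{u_k+\beta\min\{2u_k,\mu\}}{1+\beta},
\end{equation}
and $u_{k_1}\ge\ln2/(t_{k_1}+T)$. While $u_k<\mu/2$, it grows by the factor $(1+2\beta)/(1+\beta)$. Once $u_k\ge\mu/2$, the next value is a convex combination of $u_k$ and $\mu$, so this inequality persists. After a bounded number of epochs, we therefore always have $r_{k+1}=e^{-\mu\tau_k}r_k$. Hence
\begin{equation}
r_k\le Ce^{-\mu t_k},\qquad k\ge0.\label{eq:rup}
\end{equation}

\textbf{Step 7: Convergence to the extremum.} In an epoch $k\ge k_1$, the bound $|\zeta_k|\le r_k/2$ and \eqref{eq:peak}, \eqref{eq:mk}, \eqref{eq:jump1} give $|\Theta-\Theta^*|+|\dot\Theta|\le Car_k^{1-\eta}$. In the earlier epochs, the same quantity is at most $Ca$, by \eqref{eq:fit} and \eqref{eq:jump2}. Since $t+T\le(1+\beta)(t_k+T)$ in epoch $k$, \eqref{eq:rup} implies
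\begin{equation}
|\Theta(t)-\Theta^*|+|\dot\Theta(t)|\le Cae^{-\lambda_1t}.
\end{equation}
Assumption \ref{as:act} gives $|K(t)|\le Ce^{-\sigma t}$, and $\lambda_1<\sigma$. By \eqref{eq:v}, $|v(t)-\theta^*|\le Cae^{-\lambda_1t^+}$ for all real $t$.

Since $(t-D_i(t))^+\ge(1-\delta)t^+-M$, each of the two successive delays reduces the rate by at most the factor $1-\delta$. By \eqref{eq:cond}, both $\theta(t)$ and $\theta(t-D_0(t))$ are within $Cae^{-\lambda t}$ of $\theta^*$. This proves \eqref{eq:res1}. Finally, $0\le Q(\theta)-y^*\le C|\theta-\theta^*|^2$ on bounded sets, which together with \eqref{eq:data2} proves \eqref{eq:res2}.
\end{proof}

\section{Unbiased ES with Unknown Delay}\label{sec:delay}
With $K=0$, $\Gamma=I$, $b=0$, and $\nu=0$, the plant becomes
\begin{equation}
\theta_i(t)=\Theta_i(t-D_i(t)),\quad y(t)=Q\big(\theta(t-D_0(t))\big).\label{eq:delayplant}
\end{equation}
Any bounded initial history can be represented by a signal $z$ that vanishes for $t\ge0$. Assumption \ref{as:act} holds with $\kappa=0$ and $\sigma=2\lambda$, so Theorem \ref{th:main} gives the following.

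\begin{corollary}\label{cor:delay}
For every $n\ge1$ and $\lambda>0$, there are $\delta>0$ and a controller with the following property. For every map satisfying Assumption \ref{as:map}, every bounded initial history, and all nonnegative delays with $\sup_t(D_i(t)-\delta t^+)<\infty$, the plant \eqref{eq:delayplant} satisfies $\theta(t)-\theta^*=O(e^{-\lambda t})$ and $y(t)-y^*=O(e^{-2\lambda t})$.
\end{corollary}

The setting of \cite[Thm.~1]{ydk} is the case of one input, a quadratic map, and a known constant delay. We show next that the slope of the delay cannot be left unrestricted, even if the delay is known and $t-D_0(t)$ grows linearly.

\begin{theorem}\label{th:slope}
Let $n=1$, $D_1=0$, and $\gamma\in(1/2,1)$. There is a delay $0\le D_0(t)\le1+\gamma t$ with the following property. For every causal controller of \eqref{eq:delayplant}, there is $Q\in C^3$ with $1/2\le Q''\le3/2$ such that $\limsup_{t\to\infty}e^{\lambda t}|\theta(t)-\theta^*|=\infty$ for every $\lambda>0$.
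\end{theorem}

\begin{proof}
\textbf{Step 1: The delay.} Let $q=1/(1-\gamma)>2$ and $s_k=q^k-1$. Set $D_0(0)=0$ and $D_0(t)=t-s_k$ on $(s_k,s_{k+1}]$, so that $D_0(t)\le\gamma(t+1)$. The point $x_k=\Theta(s_k)$ is determined by $Q(x_0),\dots,Q(x_{k-1})$.

\textbf{Step 2: The map.} Fix $p\in(2,q)$ and $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-1/2,1/2]$. Let $w_{k+1}=w_k^p$, with $w_0>0$ so small that $6w_{k+1}\le w_k$ for all $k$.

We construct smooth maps $Q_k$ and nested intervals $I_k=[c_k-w_k,c_k+w_k]$ such that $Q_k'(x)=x-c_k$ on $I_k$ and $x_0,\dots,x_{k-1}\notin I_k$. Start with $Q_0(x)=x^2/2$ and $c_0=0$. Given $Q_k$, let $x_k$ be the point that the controller produces for this map. Choose $c_{k+1}=c_k\pm2w_{k+1}$ so that $|x_k-c_{k+1}|\ge2w_{k+1}$, and set
\begin{equation*}
Q_{k+1}(x)=Q_k(x)-(c_{k+1}-c_k)(x-c_k)\chi\Big(\frac{x-c_k}{w_k}\Big).
\end{equation*}
The interval $I_{k+1}$ lies in the middle half of $I_k$, so the required properties persist. The values at $x_0,\dots,x_{k-1}$ are unchanged by this and all later corrections.

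\textbf{Step 3: The limit.} The $k$th correction has $C^3$ norm at most $Cw_k^{p-2}$, where $C$ depends only on $\chi$. For small $w_0$, the limit $Q$ is therefore $C^3$ with $|Q''-1|\le1/2$. It produces the same points $x_k$, and its minimizer is $\theta^*=\lim c_k\in\bigcap_kI_k$. Hence $|\theta(s_k)-\theta^*|\ge w_{k+1}=w_0^{p^{k+1}}$. The result follows because $p^{k+1}=o(s_k)$.
\end{proof}

\section{Unbiased ES with Unknown Diffusion PDE}\label{sec:diff}
Now let each channel contain the PDE--ODE cascade of \cite{ydk},
\begin{align}
\dot v_i(t)&=\partial_x\alpha_i(0,t),\label{eq:heat1}\\
\partial_t\alpha_i(x,t)&=\partial_{xx}\alpha_i(x,t),\qquad x\in(0,L_i),\\
\alpha_i(0,t)&=0,\qquad\partial_x\alpha_i(L_i,t)=\dot\Theta_i(t),\label{eq:heat2}
\end{align}
followed by \eqref{eq:theta} and \eqref{eq:y} with $\nu=0$. The lengths $L_i$ are unknown. For $L_2$ initial profiles, \eqref{eq:heat1} is understood in its integrated form $v_i=b_i+\Theta_i-\int_0^{L_i}\alpha_i\,dx$, where the constant $b_i$ is fixed by the initial data.

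\subsection{Achievable rates}

\begin{corollary}\label{cor:heat}
For every $n\ge1$, $L>0$, and $0<\lambda<\pi^2/(4L^2)$, there are $\delta>0$ and a controller with the following property. Let the map and the delays be as in Corollary \ref{cor:delay}. For all lengths $L_i\in(0,L]$, all $L_2$ initial profiles, and every bounded initial history of $v$,
\begin{equation*}
|\theta(t)-\theta^*|+|\Theta(t)-\Theta^*|+\sum_{i=1}^n\|\alpha_i(\cdot,t)\|=O(e^{-\lambda t}),
\end{equation*}
and $y(t)-y^*=O(e^{-2\lambda t})$.
\end{corollary}

\begin{proof}
Fix a channel and write $\alpha_i=\sum_{l\ge0}A_l(t)\sin(\omega_lx)$ with $\omega_l=(2l+1)\pi/(2L_i)$. Then
\begin{equation}
\dot A_l=-\omega_l^2A_l+\frac{2(-1)^l}{L_i}\dot\Theta_i,\label{eq:modes}
\end{equation}
and $\int_0^{L_i}\alpha_i\,dx=\sum_lA_l/\omega_l$. Thus \eqref{eq:v} holds with $\Gamma=I$, a diagonal $K$, and, for $t\ge0$,
\begin{align}
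K_{ii}(t)&=\frac4\pi\sum_{l\ge0}\frac{(-1)^l}{2l+1}e^{-\omega_l^2t},\\
z_i(t)&=-\sum_{l\ge0}\frac{A_l(0)}{\omega_l}e^{-\omega_l^2t}.\label{eq:free}
\end{align}
The first series alternates with decreasing terms, so $0\le K_{ii}\le4/\pi$. It has the form \eqref{eq:K} with $t_K=1$, $\kappa=0$, and $\sigma=\pi^2/(4L^2)$. The Cauchy--Schwarz inequality gives $|z_i(t)|\le C\|\alpha_i(\cdot,0)\|e^{-\sigma t}$. Theorem \ref{th:main} therefore applies for some $M$.

By \eqref{eq:res1} and \eqref{eq:modes},
\begin{equation*}
|A_l(t)|\le\Big(|A_l(0)|+\frac{C}{\omega_l^2-\lambda}\Big)e^{-\lambda t}.
\end{equation*}
The coefficients are square summable in $l$, which gives the bound on $\|\alpha_i(\cdot,t)\|$.
\end{proof}

\subsection{Optimality of the rate}
One might hope to pass the threshold by learning the amplitude of the slowest mode and canceling it. An unknown delay prevents this, even when the map and the PDE are known.

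\begin{theorem}\label{th:rate}
Consider \eqref{eq:heat1}--\eqref{eq:heat2} with $n=1$, $L_1=L$, $D_1=0$, and $Q(\theta)=\theta^2$. Let $\sigma=\pi^2/(4L^2)$ and $\bar D\ge(2\ln2)/\sigma$. For every causal controller, there are initial data and a piecewise continuous delay $0\le D_0(t)\le\bar D$ such that
\begin{equation}
\limsup_{t\to\infty}e^{(\sigma+5/\bar D)t}|\theta(t)|=\infty.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: A family of initial conditions.} Take $b=0$, the history $\theta(t)=0$ for $t<0$, and $\alpha_1(x,0)=-c\,\omega_0\sin(\omega_0x)$ with $c\in I_0=[0,1]$. By \eqref{eq:free},
\begin{equation}
\theta(t)=\theta_0(t)+ce^{-\sigma t},\qquad t\ge0,
\end{equation}
where $\theta_0$ is continuous and depends causally on $\Theta$ alone. Let $h=\bar D/2$, so that $e^{\sigma h}\ge2$. On $[0,h]$ take $D_0=\bar D$, which gives $y=0$ for every $c$.

\textbf{Step 2: Indistinguishable outputs.} Suppose that $y$ has been fixed on $[0,(k+1)h]$, and that every $c$ in a closed interval $I_k$ of length $12^{-k}$ produces this output under some admissible delay. Then $\theta_0$ is fixed on $W=[kh,(k+1)h]$. For $c'\in I_k$, define
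\begin{align*}
V&=\theta_0(kh)+c'e^{-\sigma kh},\\
\varphi(s)&=(V-\theta_0(s))e^{\sigma s},\qquad s\in W.
\end{align*}
The trajectory with parameter $c$ satisfies $\theta(s)=V$ exactly when $c=\varphi(s)$.

We have $\varphi(kh)=c'$, and $\varphi((k+1)h)-c'$ is affine in $c'$ with slope $e^{\sigma h}-1\ge1$. At one of the two quarter points of $I_k$, its absolute value is therefore at least $12^{-k}/4$. Take that point as $c'$. By continuity, $\varphi(W)$ contains a closed interval $I'$ of length $12^{-k}/4$ with endpoint $c'$, and $I'\subset I_k$.

For $c\in I'$, choose $s\in W$ with $\varphi(s)=c$, and set $D_0(t)=t-s$ on $((k+1)h,(k+2)h]$. This delay lies in $[0,\bar D]$ and gives $y=V^2$ on that interval, independently of $c\in I'$.

\textbf{Step 3: Lower bound.} At most one value of $c$ gives $\theta((k+1)h)=0$. One of the two closed outer thirds of $I'$ is at distance at least $12^{-(k+1)}/2$ from that value. Take it as $I_{k+1}$, which completes the induction. For the point $c\in\bigcap_kI_k$ and its delay,
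\begin{equation}
|\theta(kh)|\ge\tfrac12\,12^{-k}e^{-\sigma kh},\qquad k\ge1.
\end{equation}
The result follows from $(\ln12)/h<5/\bar D$.
\end{proof}

Since $\bar D$ can be arbitrarily large, Corollary \ref{cor:heat} fails for every $\lambda>\pi^2/(4L^2)$, even with one input and bounded delays. The supremum of the assignable rates in the scalar problem is thus exactly $\pi^2/(4L^2)$, and every smaller rate can be assigned in every dimension.

\section{Conclusion}\label{sec:conc}
Unbiased ES at an assigned exponential rate is possible without a model of the delay or of the diffusion PDE. One controller handles both, globally and from the output of the map alone. Its range of rates is unlimited for delays and, apart from the endpoint, is the largest possible for diffusion with unknown delay.

The result concerns rates and says little about the length of the transient. The constant in Theorem \ref{th:main} can be very large, since each unsuccessful epoch lengthens the next one. The theorem also requires the measurement error to decay exponentially. Reducing the transient, treating persistent noise, and finding the largest admissible slope of the delay, which lies between $\delta$ and $1/2$ for one input, are left open.

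\section*{APPENDIX}
\subsection{Proof of Lemma \ref{lem:pulse}}
Let $X$ be the space of continuous complex functions on $\Omega$ that vanish at infinity, regarded as a real Banach space with the supremum norm. Since $\mathrm{Re}\,s\to\infty$ as $|s|\to\infty$ in $\Omega$, every $\hat f$ belongs to $X$.

If the lemma fails, then $|\int_0^1f|\le e^\Lambda\sup_\Omega|\hat f|$ for all real $f\in C_c^\infty(0,1)$. The functional $\hat f\mapsto\int_0^1f$ is then well defined and bounded. The Hahn--Banach and Riesz theorems give a finite complex measure $\varpi$ on $\Omega$ with $\int_0^1f=\mathrm{Re}\int_\Omega\hat f\,d\varpi$ for all such $f$. By Fubini's theorem,
\begin{equation}
\mathrm{Re}\int_\Omega e^{-st}\,d\varpi(s)=1\label{eq:one}
\end{equation}
for $0<t<1$. The integral is holomorphic in $t$ on $\{\kappa|\mathrm{Im}\,t|<\mathrm{Re}\,t\}$, so its real part is real analytic on $(0,\infty)$. Thus \eqref{eq:one} holds for all $t>0$. This is impossible, because the left side is $O(e^{-\sigma t})$.

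For $\kappa=0$, which covers Sections \ref{sec:delay} and \ref{sec:diff}, the pulse can be written down. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, put $h=1/(d+1)$, and define
\begin{equation}
p(w)=\sum_{i=0}^dp_iw^i=\frac{\mathsf T_d(2e^{\sigma h}w-1)}{\mathsf T_d(2e^{\sigma h}-1)}.
\end{equation}
Take a nonnegative $\psi\in C_c^\infty(0,h)$ with unit integral, and set
\begin{equation}
f(\tau)=\sum_{i=0}^dp_i\,\psi(1-\tau-ih).
\end{equation}
Then $\int_0^1f=p(1)=1$ and $\hat f(s)=p(e^{-sh})\int_0^he^{-s\tau}\psi(\tau)d\tau$. For $s\ge\sigma$, the numerator of $p(e^{-sh})$ has modulus at most one. The denominator equals $\mathsf T_{2d}(e^{\sigma h/2})$, and $e^{\sigma h/2}\ge\cosh\sqrt{\sigma h}$. Therefore
\begin{equation}
\sup_{s\ge\sigma}|\hat f(s)|\le\frac1{\cosh\big(2d\sqrt{\sigma/(d+1)}\big)},
\end{equation}
which is at most $e^{-\Lambda}$ for large $d$. \hfill$\blacksquare$

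\end{document}
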